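# THE DIVISION OF EXPERIMENTATION WITH EXPONENTIAL BANDITS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact set of payoff vectors of simple Markov perfect equilibria, in which each player uses one arm at a time, in the exponential bandit game of Keller, Rady and Cripps. The result holds for any number of players and any prior. Below the single-agent cut-off, the set is a union of cores of convex cooperative games. Above it, the set is obtained from these cores through a finite system of scheduling inequalities. With three or more players, equal sharing of the burden, previously thought to bound aggregate payoffs, is beaten by unequal sharing. With exactly three players, one explicit unequal equilibrium maximizes aggregate payoffs among simple equilibria at every belief. Both conclusions also hold if only finitely many switches are permitted. If players may use both arms at once, an equilibrium that maximizes aggregate payoffs at every belief exists if and only if there are two players.

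**Keywords:** Strategic Experimentation, Exponential Bandit, Markov Perfect Equilibrium, Core.

## 1 Introduction

This article asks which payoffs can arise in Markov perfect equilibrium (MPE) in the experimentation game of Keller, Rady and Cripps (2005), henceforth KRC. Several players choose between a safe arm and risky arms of a common unknown quality. A single breakthrough proves to all of them that the risky arms are good.

Think of laboratories that test the same compound and publish their findings. Once prospects have dimmed, each wants the tests to continue at the expense of the others. The way the later tests are divided determines how many laboratories are willing to run the earlier ones, and hence the speed of discovery.

KRC call an equilibrium *simple* if no player ever splits her resource. For two players, they characterize the simple equilibria with finitely many switches (their Proposition 6.1; our references follow the April 2004 version). For $N$ players, they describe mutual best responses and construct particular equilibria. These include a family with infinitely many switches that pushes experimentation below the single-agent cut-off (their Proposition 6.4). They do not determine the set of equilibrium payoffs.

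Our main result, Proposition 5.1, gives necessary and sufficient conditions for a vector to be the payoff of a simple MPE. It covers every number of players, every prior and every stopping belief, with finite or infinite switching. The conditions involve finitely many real unknowns and no strategies.

We then turn to welfare. Among simple equilibria, the amount and the rate of experimentation do not conflict: one that stops inefficiently early is Pareto dominated by one that stops later and is nowhere slower.

Equity and efficiency do conflict. KRC assert that payoff symmetry gives the least upper bound on aggregate payoffs in simple equilibria with finite switching. We show that this fails for every $N\geq3$ and all parameter values. Two players can experiment side by side as soon as *those two* have high enough continuation payoffs, and this happens at a lower belief if the final stretch is left to the others. For three players we find a simple equilibrium that is best at every belief. It holds one player to her single-agent payoff between the single-agent cut-off and the belief at which a second experimenter is added. For finite switching, we also find a best simple equilibrium at any given belief below the myopic cut-off once $N$ is large enough.

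Our last result allows players to split their resource. There is then an equilibrium that maximizes aggregate payoffs at all beliefs if $N=2$, and there is none if $N\geq3$.

Apart from KRC, the closest article is Keller and Rady (2010), where news is inconclusive. They find that extending the range of experimentation can lower its intensity, and they suggest that no uniformly best equilibrium exists. Our non-existence result concerns conclusive news and has a different cause. Hörner, Klein and Rady (2022) determine the best and worst average payoffs of perfect Bayesian equilibria in the frequent-action limit. They point out that infinite switching has no counterpart in their discrete-time game. Partly for this reason, we state our results for a given stopping belief, which may be the single-agent cut-off. Bolton and Harris (2000) characterize equilibria of an undiscounted Brownian game, in which best responses do not depend on continuation payoffs.

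Several of our tools are borrowed. The description of best responses comes from Bolton and Harris (1999) and KRC, and the idea of ever shorter turns comes from KRC. Matthews (2013) relates equilibria of dynamic contribution games to the core. We use Shapley's (1971) theorem on convex games. Our scheduling lemma is in the tradition of Horn (1974), and its proof uses the greedy argument of Edmonds (1970).

Section 2 presents the model, and Section 3 solves a constrained cooperative problem. Section 4 treats best responses. Section 5 characterizes the payoff set, Section 6 contains the welfare results, and Section 7 concludes. Three proofs are in the Appendix.

## 2 Exponential Bandits

There are $N\geq2$ players with discount rate $r>0$. At each instant, player $n$ allocates a fraction $k_n\in[0,1]$ of a unit resource to a risky arm $R$ and the rest to a safe arm $S$. The safe arm pays the flow $(1-k_n)s$. The risky arms are either all good or all bad. A bad arm pays nothing. A good arm pays lump sums at rate $k_n\lambda$, independently across players, with expected flow $k_ng$, where $g>s>0$.

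Actions and outcomes are public. After a breakthrough, everybody plays $R$ and earns $g$. Until then, the belief $p\in(0,1)$ that the arms are good obeys $dp=-K\lambda p(1-p)\,dt$, where $K=\sum_nk_n$ is the *intensity*. Write $K_{\neg n}=K-k_n$, and let $u_n$ be player $n$'s expected payoff in per-period units.

We work with the variables
$$\mu=\frac r\lambda,\qquad z=\frac{(g-s)p}{s(1-p)},\qquad x=\ln z,\qquad \gamma=1-z,\qquad w_n=\frac{u_n-s}{s(1-p)}.$$
We call $x$ the *state* and $w_n$ the *payoff*. The myopic cut-off is $x=0$, and for $x<0$ we put $a=z/\gamma$. Primes denote derivatives with respect to the state, so $z'=z$ and $\gamma'=-z$.

Measure time in units of $1/r$, so that $dx/dt=-K/\mu$. The probability of no breakthrough by time $t$ is $(1-p_0)/(1-p_t)$, whence
$$w_n=\int_0^\infty e^{-t}\,[K_tz_t/\mu-k_{n,t}\gamma_t]\,dt.$$

A Markov strategy is a Borel function $k_n:\mathbb R\to[0,1]$. It is *simple* if its values lie in $\{0,1\}$. The time taken to travel from $x$ down to $\xi$ is $\tau(\xi,x)=\int_\xi^x\mu/K\in[0,\infty]$. Changing variables gives
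$$w_n(x)=\int_{-\infty}^x e^{-\tau(\xi,x)}\Big[z-\mu\gamma\frac{k_n}{K}\Big](\xi)\,d\xi, \tag{1}$$
where the integrand is zero if $\tau=\infty$. We use (1) to define payoffs for every Borel profile. A profile is an MPE if no player can raise (1) at any state by adopting another Markov strategy, simple or not.

The *stopping state* from $x$ is $\sigma(x)=\inf\{\xi\le x:\tau(\xi,x)<\infty\}$. On $(\sigma(x),x]$, payoffs are locally absolutely continuous and satisfy, almost everywhere (a.e.),
$$w_n'=z-\mu\,\frac{w_n+k_n\gamma}{K}. \tag{2}$$
Our constructions run from low states to high ones, that is, backwards in time.

## 3 The Cooperative Problem

Let $x_j^*=\ln[\mu/(\mu+j)]$ for $j=0,\dots,N$. Then $jz-\mu\gamma>0$ exactly when $x>x_j^*$. For $j\geq1$, this state corresponds to KRC's cut-off $p_j^*$ for a cooperative of $j$ agents.

By (1), the aggregate payoff $W=\sum_nw_n$ is
$$W(x)=\int_{\sigma(x)}^xe^{-\tau(\xi,x)}(Nz-\mu\gamma)\,d\xi. \tag{3}$$
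For stopping states of at least $x_N^*$, it therefore rises with the intensity, as in KRC's Proposition 6.2. For two profiles, (2) gives the local version
$$(\tilde W-W)'=-\frac{\mu}{\tilde K}(\tilde W-W)+\mu W\Big(\frac1K-\frac1{\tilde K}\Big). \tag{4}$$
If $W\geq0$, a weak or strict lead of $\tilde W$ persists for as long as $\tilde K\geq K$.

Now consider a team that has one member experiment at a time and must keep all continuation payoffs nonnegative. We first show that fractional assignments can be replaced by turns.

**Lemma 3.1** *Let $I$ be a compact interval of negative states. Let $q_n\geq0$ be measurable shares with sum one, and let $v_n$ solve $v_n'=z-\mu(v_n+q_n\gamma)$ on $I$. Suppose that every $v_n$ is positive in the interior of $I$. Then there is a simple profile with $K=1$ for which a solution of (2) agrees with $v$ at both ends of $I$ and is positive in between. If $I$ lies above $x_1^*$, finitely many switches suffice.*

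**Proof:** Cut the interior of $I$ into a locally finite family of compact intervals $J$, so short that
$$\mu\int_Je^{\mu\xi}\gamma\,d\xi<\min_{n,\ \xi\in J}e^{\mu\xi}v_n(\xi).$$
Split each $J$ into $N$ consecutive turns such that $\int_Je^{\mu\xi}\gamma(q_n-k_n)\,d\xi=0$ for all $n$. The function $e^{\mu x}(w_n-v_n)$ starts at zero and has derivative $\mu e^{\mu x}\gamma(q_n-k_n)$. It therefore vanishes at the ends of each $J$ and of $I$, and inside $J$ it is smaller in absolute value than $e^{\mu x}v_n$. Above $x_1^*$, the function $e^{\mu x}w_n$ increases whoever experiments, so we may take $J=I$. *Q.E.D.*

Fix $x_c\in[x_N^*,x_1^*]$. For $x_c\le x<0$, define
$$G_j(x)=\int_{x_c}^xe^{-\mu(x-\xi)}(jz-\mu\gamma)^+\,d\xi. \tag{5}$$
This is what $j$ players earn in total on their own if they experiment at intensity one down to $\max\{x_c,x_j^*\}$. The *core* of the associated cooperative game is
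$$\mathcal C(x_c,x)=\Big\{w\in\mathbb R^N:\ \sum_{n=1}^Nw_n=G_N(x),\ \ \sum_{n\in M}w_n\geq G_{|M|}(x)\text{ for every set of players }M\Big\}.$$

Since $G_j$ is convex in $j$ and $G_0=0$, this game is convex (supermodular). Shapley (1971) shows that the core of a convex game is the convex hull of its vectors of marginal contributions. Here these are the permutations of $(G_1-G_0,\dots,G_N-G_{N-1})$.

**Proposition 3.1 (One experimenter at a time)** *Consider the simple profiles that stop at $x_c$, have $K=1$ on $(x_c,x]$, and give nonnegative payoffs throughout this interval. The set of their payoff vectors at $x$ is $\mathcal C(x_c,x)$. Each such vector is attained with finitely many switches above $x_1^*$.*

**Proof:** The total payoff $W_M$ of a set $M$ of $j$ players satisfies $W_M'\geq jz-\mu\gamma-\mu W_M$ and $W_M\geq0$. If $x\le x_j^*$, then $G_j(x)=0\le W_M(x)$. Otherwise, integrating from $\max\{x_c,x_j^*\}$ gives $W_M(x)\geq G_j(x)$. Equality holds for $j=N$ by (3).

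For the converse, let $\alpha=a/\mu$ and $q^j=\min\{j\alpha,1\}-\min\{(j-1)\alpha,1\}$. These shares sum to one above $x_N^*$, and
$$z-\mu\gamma q^j=(jz-\mu\gamma)^+-((j-1)z-\mu\gamma)^+ .$$
A player with share $q^j$ thus obtains $G_j-G_{j-1}$. By Shapley's theorem, a fixed convex combination of permutations of $(q^1,\dots,q^N)$ gives shares $q_n$ whose payoffs $v_n$ reach the desired core vector at $x$. As $q_n\le\alpha$, each $e^{\mu\xi}v_n$ is nondecreasing.

Cut $(x_c,x)$ at the points $x_j^*$, and let $I$ be one of the resulting open intervals. On $I$ we have $i\alpha<1<(i+1)\alpha$ for some $i\geq0$. So $q^j=\alpha$ for $j\le i$, $0<q^{i+1}<\alpha$, and $q^j=0$ for $j>i+1$. Each $v_n$ is therefore either positive on $I$, or identically zero there with $q_n=\alpha$. Let $Z$ be the set of players of the second kind. Choose a player $m$ whose share puts positive weight on $q^{i+1}$. Both $q_m$ and $v_m$ are positive on $I$.

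Add a smooth function $\phi>0$ to $e^{\mu\xi}v_n$ for each $n\in Z$, and subtract $|Z|\phi$ from $e^{\mu\xi}v_m$. This changes the shares by multiples of $\phi'/(\mu\gamma e^{\mu\xi})$ that sum to zero. We can make $\phi$ and $|\phi'|$ smaller than any given positive continuous function on $I$ by taking a locally finite sum of small bumps. So we can arrange that $\phi$ vanishes at the ends of $I$, all shares stay nonnegative, and $v_m$ stays positive. Now apply Lemma 3.1 on each $I$. *Q.E.D.*

## 4 The Strategic Problem

### Best responses

In our variables, KRC's best-response condition reads
$$k_n>0\ \Rightarrow\ w_n\geq K_{\neg n}\gamma,\qquad\qquad k_n<1\ \Rightarrow\ w_n\le K_{\neg n}\gamma. \tag{6}$$
Let $x_c\in[x_N^*,x_1^*]$, and let everybody play $S$ at and below $x_c$. We call a profile on $(x_c,x]$ or $(x_c,\infty)$ a *segment* if, on that interval, $1/K$ is locally integrable, payoffs are nonnegative, and (6) holds a.e. The next lemma justifies the use of (6) for arbitrary Borel strategies.

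**Lemma 4.1**

*(i) In any MPE, all payoffs are positive and $\sigma(x)<x$ when $x>x_1^*$. Whenever $\sigma(x)<x$, we have $\sigma(x)\in[x_N^*,x_1^*]$, payoffs tend to zero as the state decreases to $\sigma(x)$, and play on $(\sigma(x),x]$ is a segment.*

*(ii) Every segment on $(x_c,\infty)$ is an MPE.*

*(iii) Every simple MPE has a single stopping state $x_c\in[x_N^*,x_1^*]$, in the sense that $\sigma(x)=\min\{x,x_c\}$ for all $x$.*

**Proof:** See the Appendix. *Q.E.D.*

### Cut-offs and continuations

For $x<0$, call $y_n=w_n/\gamma$ the *height* of player $n$. A height of $j$ places her on KRC's diagonal $\mathcal D_j$. In a simple profile with intensity $j$, condition (6) says that experimenters have heights of at least $j-1$ and free-riders have heights of at most $j$.

By (2), $y_n'=a(1+y_n)-\mu(y_n+k_n)/K$. When $K\geq1$ and $y_n\geq0$, this gives
$$[\ln(1+y_n)]'\geq a-\mu. \tag{7}$$
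The right-hand side is positive above $x_1^*$ and is not integrable near $0$. So, if $K\geq1$, heights increase strictly on $[x_1^*,0)$ and tend to infinity.

When $K\le1$ and $w_n\geq0$, we have $w_n'\le z-\mu w_n$. The inequality
$$w_n<\frac z{1+\mu} \tag{8}$$
is then preserved as the state rises. It holds at $x_c$, and at states up to $x_1^*$ it implies $y_n<\mu/(1+\mu)<1$.

**Lemma 4.2** *Every simple MPE has cut-offs $x_1^*<x_2<\dots<x_N<0$ such that, a.e., $K=1$ on $(x_c,x_2)$, $K=j$ on $(x_j,x_{j+1})$, and $K=N$ above $x_N$. At $x_j$, the $j$th largest height equals $j-1$. If there are finitely many switches, then $x_c=x_1^*$.*

**Proof:** While all heights are below one, (6) forces $K=1$. By (8), they stay below one up to $x_1^*$. From there on, the ordered heights $y_{(1)}\geq\dots\geq y_{(N)}$ increase strictly to infinity, which defines the $x_j$. They are strictly ordered because $y_{(j+1)}(x_j)\le j-1$. Intensity $j$ requires $y_{(j)}\geq j-1$ and, if $j<N$, also $y_{(j+1)}\le j$. This determines $K$ a.e. below zero. At nonnegative states, $w_n>0\geq K_{\neg n}\gamma$, so $K=N$.

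Finally, if $x_c<x_1^*$, a player who experimented on a whole interval just above $x_c$ would have a negative payoff there. *Q.E.D.*

**Lemma 4.3** *Consider a segment that ends at $x\in[x_c,0)$. If $x<x_1^*$, assume that (8) holds at $x$ for all players. Then the segment extends to an MPE whose actions above $x$ are simple, with finitely many switches above $\max\{x,x_1^*\}$.*

**Proof:** If $x<x_1^*$, apply Lemma 3.1 on $[x,x_1^*]$ with shares $1/N$, under which each $e^{\mu\xi}v_n$ increases strictly. By (8), heights stay below one, so (6) holds.

From $\max\{x,x_1^*\}$ on, proceed in stages. At the start of a stage, let $j$ be the largest index with $y_{(j)}\geq j-1$. Put $P=\{n:y_n\geq j\}$ and $Q=\{n:y_n\geq j-1\}$, so that $|P|\le j\le|Q|$. Let $j$ players experiment, including all of $P$ and nobody outside $Q$. The selection may be held fixed or may vary measurably. End the stage when some height reaches a new integer in $\{1,\dots,N-1\}$. As heights increase, (6) holds throughout the stage.

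By (7), we reach $j=N$ at a negative state after finitely many stages. Everybody plays $R$ from then on, and $e^{\mu x/N}(w_n+\gamma)$ is a positive constant. At nonnegative states, therefore, $w_n>0\geq(N-1)\gamma$. Lemma 4.1(ii) applies. *Q.E.D.*

## 5 Simple Equilibria

Above $x_1^*$, sustaining a given intensity is a scheduling problem. Fix $j<N$ and states $x_1^*\le\underline x\le\bar x<0$. Define
$$\Gamma=e^{\mu x/j}\gamma,\qquad \rho=\frac\mu j\,\Gamma,\qquad m_n=e^{\mu x/j}(w_n+\gamma).$$
The function $\Gamma$ is strictly decreasing, since $\Gamma'=(\mu/j-a)\Gamma$. At intensity $j$, equation (2) becomes
$$m_n'=(1-k_n)\rho. \tag{9}$$
Thus $m_n$ is a balance that grows only while player $n$ free-rides. By (6), she is willing to experiment if $m_n\geq j\Gamma$, and willing to free-ride if $m_n\le(j+1)\Gamma$.

Let payoff vectors $\underline w$ at $\underline x$ and $\bar w$ at $\bar x$ have the balances $\underline m$ and $\bar m$. Put
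$$A(\xi)=\Big\{n:\ \underline m_n+\int_{\underline x}^\xi\rho<j\,\Gamma(\xi)\Big\},\qquad B(\xi)=\{n:\ \bar m_n>(j+1)\Gamma(\xi)\}.$$
We say that $(\underline x,\underline w)$ and $(\bar x,\bar w)$ are *$j$-linked* if two conditions hold.

**(L1)** For a.e. $\xi\in(\underline x,\bar x)$, the sets $A(\xi)$ and $B(\xi)$ are disjoint, $|A(\xi)|\le N-j$, and $|B(\xi)|\le j$.

**(L2)** For every set of players $M$, with equality for the set of all players,
$$\sum_{n\in M}(\bar m_n-\underline m_n)\ \le\ \int_{\underline x}^{\bar x}\min\big\{|M\setminus B(\xi)|,\ N-j-|A(\xi)\setminus M|\big\}\,\rho(\xi)\,d\xi .$$

As $\xi$ rises, $A$ shrinks and $B$ grows, so both are constant on each of at most $2N+1$ subintervals. Hence (L1) is a finite list of comparisons, and the integrals in (L2) are finite sums of elementary integrals.

For $j=N$ we keep $\underline x<0$ but allow $\bar x\geq0$. The two pairs are *$N$-linked* if $\bar m=\underline m$ and, unless $\bar x=\underline x$, also $\underline w_n\geq(N-1)\gamma(\underline x)$ for all $n$.

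**Lemma 5.1** *Two pairs are $j$-linked if and only if there is a simple profile with $K=j$ on $(\underline x,\bar x]$ for which the solution of (2) runs from $\underline w$ to $\bar w$ and satisfies (6) a.e. Finitely many switches suffice.*

**Proof:** The case $j=N$ is immediate from (9) and the monotonicity of $\Gamma$. Let $j<N$. Call a set $F$ of free-riders *allowed* at $\xi$ if it has $N-j$ members, contains $A(\xi)$ and is disjoint from $B(\xi)$. Condition (L1) says that an allowed set exists. The minimum in (L2) is then the largest value of $|F\cap M|$ over allowed sets.

Suppose that a profile as in the lemma exists. A player in $A(\xi)$ has $m_n(\xi)<j\Gamma(\xi)$, so she free-rides. A player in $B(\xi)$ experiments a.e. on $[\xi,\bar x]$. Otherwise, at the essential supremum $\xi'\geq\xi$ of the states where she free-rides, we would have
$$\bar m_n=m_n(\xi')\le(j+1)\Gamma(\xi')\le(j+1)\Gamma(\xi).$$
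So the set of free-riders is allowed a.e., and (L1) and (L2) follow from (9).

Now assume (L1) and (L2). Divide each subinterval on which $A$ and $B$ are constant into consecutive pieces, one for each allowed set. The vectors $\big(\int\mathbf 1_{\{n\in F\}}\rho\big)_n$ obtained in this way form a convex polytope $\mathcal P$.

Take any $c\in\mathbb R^N$ and number the players so that $c_1\geq\dots\geq c_N$. At each state, start from $A$ and complete it to an allowed set by adding players in the order of their numbers. This gives a point $d\in\mathcal P$ that attains the right-hand side of (L2) for every $M=\{1,\dots,i\}$. Summation by parts yields $c\cdot(\bar m-\underline m)\le c\cdot d$. No hyperplane separates $\bar m-\underline m$ from $\mathcal P$, so some finite schedule of allowed sets leads from $\underline m$ to $\bar m$.

It remains to check (6) for this schedule. A free-rider is outside $B$, so $m_n\le\bar m_n\le(j+1)\Gamma$. An experimenter has been free-riding on the whole initial interval, possibly empty, on which she belonged to $A$. At its end she has $m_n\geq j\Gamma$. This inequality persists because $m_n$ does not fall and $\Gamma$ does. *Q.E.D.*

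Let $\mathcal E(x_c,x)$ be the set of payoff vectors at $x$ of the simple MPE with stopping state $x_c$. By Lemma 4.1, only $x_c\in[x_N^*,x_1^*]$ can occur, and payoffs are zero at and below $x_c$.

**Proposition 5.1 (Payoff set)** *Let $N\geq2$, $x_c\in[x_N^*,x_1^*]$ and $x\geq x_c$.*

*(i) If $x\le x_1^*$, then $\mathcal E(x_c,x)=\mathcal C(x_c,x)$.*

*(ii) If $x>x_1^*$, then $w\in\mathcal E(x_c,x)$ if and only if there are states*
$$x_1^*=t_1\le t_2\le\dots\le t_N\le t_{N+1}=x,\qquad t_N<0,$$
*and vectors $w^1,\dots,w^{N+1}$ with $w^1\in\mathcal C(x_c,x_1^*)$ and $w^{N+1}=w$, such that $(t_j,w^j)$ and $(t_{j+1},w^{j+1})$ are $j$-linked for $j=1,\dots,N$.*

*(iii) The set $\mathcal E(x_c,x)$ is nonempty and compact, and each of its elements is attained with finitely many switches above $x_1^*$. In particular, for $x\geq x_1^*$ the payoff set of the simple MPE with finitely many switches is $\mathcal E(x_1^*,x)$.*

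**Proof:** In a simple MPE, the intensity is one on $(x_c,x_1^*]$ by Lemma 4.2. So payoffs on this interval lie in the core by Proposition 3.1. If $x>x_1^*$, put $t_j=\min\{x_j,x\}$ for $2\le j\le N$, and let $w^j$ be the payoff vector at $t_j$. Lemma 5.1 supplies the links.

Conversely, Proposition 3.1 gives a profile that reaches any prescribed core vector at $\min\{x,x_1^*\}$. Heights stay below one by (8), so this profile is a segment. In case (ii), Lemma 5.1 prolongs it through the links, and payoffs stay nonnegative by (7). If $x<0$, Lemma 4.3 completes the equilibrium. If $x\geq0$, we apply that lemma at $t_N$, where it has everybody play $R$, as the last link requires.

This construction has finitely many switches above $x_1^*$, and with Lemma 4.2 it proves the last statement. Nonemptiness follows from Lemma 4.3 applied at $x_c$.

Compactness is clear in case (i). In case (ii), the chains $(t_j,w^j)$ derived from equilibria are bounded, and (7) keeps $t_N$ away from zero. Take a convergent sequence of such chains. At all but finitely many interior states of a limit link, the sets $A$ and $B$ eventually coincide with those of the limit. So (L1) holds in the limit, and (L2) does by dominated convergence. The conditions for an $N$-link are also preserved. *Q.E.D.*

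The equilibrium constructed in (ii) has intensity $j$ on $(t_j,t_{j+1})$. Taking $x=0$ and strictly increasing $t_j$, the proposition therefore also identifies exactly which vectors of cut-offs arise in simple MPE.

## 6 Welfare Results

### 6.1 One arm at a time

We first compare different stopping states.

**Proposition 6.1 (Later stopping)** *Take a simple MPE with stopping state $x_c$, and let $x_N^*\le\tilde x_c<x_c$. There is a simple MPE with stopping state $\tilde x_c$ that gives every player a strictly higher payoff at every state above $\tilde x_c$. Its intensity is at least as high at almost every state above $x_c$.*

**Proof:** Mark the new profile with tildes, and let $\Delta_n=\tilde w_n-w_n$. On $(\tilde x_c,x_c]$, use Lemma 3.1 with equal shares, which makes all payoffs positive. On $(x_c,x_1^*]$, copy the old actions, so that $\Delta_n'=-\mu\Delta_n$. This is a segment by (8). Continue as in Lemma 4.3, giving the places outside $P$ first to members of $Q$ who experiment in the old equilibrium.

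While all $\Delta_n$ are positive, $\tilde K\geq K$ a.e. by Lemma 4.2. Moreover, above $x_1^*$,
$$\tilde k_n=1\text{ and }k_n=0\quad\Longrightarrow\quad y_n\le K\le\tilde y_n .$$
The first inequality is (6). The second follows from $n\in Q$ if $\tilde K>K$. If $\tilde K=K$, all the old experimenters lie in $Q$, so $n$ can only have been selected as a member of $P$.

Suppose there is a first state at which some $\Delta_n$ vanishes. We claim that $\tilde k_n\le k_n$ a.e. just below it. If the state exceeds $x_N$, this holds because $k_n=1$. Otherwise $y_n$ and $\tilde y_n$ increase strictly to a common limit, so eventually no integer lies between them. Given the claim, (2) yields $\Delta_n'\geq-\mu\Delta_n$ there, and $\Delta_n$ cannot reach zero. *Q.E.D.*

Next, fix $x_c$ and define the aggregate payoff $E$ under *equal sharing*. Start at $x_c$ with intensity one. For $j=2,\dots,N$, raise the intensity to $j$ at the state $e_j$ where the mean height $E/(N\gamma)$ reaches $j-1$. For $x_c=x_1^*$, this is the payoff that KRC, in the discussion after their Proposition 6.2, identify as the least upper bound for simple equilibria with finite switching.

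The payoff $E$ is attained in a simple MPE. Proposition 3.1 delivers the equal split at $e_2$, and heights do not exceed one on the way, by (7) and (8). From any common height in $[j-1,j)$ with $j<N$, there is then a $j$-link to the common height $j$. Indeed, $A$ and $B$ are empty, and (L2) reduces to $|M|(N-j)/N\le\min\{|M|,N-j\}$.

**Proposition 6.2 (Equal sharing is not optimal)** *Let $N\geq3$ and $x_c\in[x_N^*,x_1^*]$. There is a simple MPE with stopping state $x_c$ and finitely many switches above $x_1^*$ such that $W\geq E$ everywhere and $W>E$ on $[e_2,\infty)$.*

**Proof:** Let $x_2=e_2-\epsilon>x_1^*$. At $x_2$, consider the vector that gives $\gamma$ to players 1 and 2, and $(G_N-2\gamma)/(N-2)<\gamma$ to each of the others. As $\epsilon\to0$, it tends to the equal split at $e_2$. That split satisfies the core inequalities for $0<|M|<N$ strictly, because
$$(jz-\mu\gamma)^+<\frac jN(Nz-\mu\gamma)\qquad\text{on }(x_N^*,0)\text{ for }0<j<N.$$
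For small $\epsilon$, the vector is thus in the core. The profile from Proposition 3.1 that reaches it is a segment, by (7) and (8).

Above $x_2$, let players 1 and 2 experiment. The gap $d=w_1-w_3$ obeys $d'=-\mu(d+\gamma)/2$, so it closes within a distance of order $\epsilon$. Meanwhile all heights stay below two and the experimenters' heights exceed one, so (6) holds. Once the gap has closed, continue through links between equal payoffs, as above.

We have $W=E$ up to $x_2$, and $W>E$ on $(x_2,e_2]$ by (4). The new intensity is always at least the one that the equal-sharing rule would assign to the aggregate payoff $W$. While $W>E$, it is therefore at least the intensity under equal sharing, and (4) preserves the strict lead. *Q.E.D.*

This argument uses only a small departure from equality. With three players, it is best to go as far as possible. Define the *pioneer profile* with stopping state $x_c$ as follows.

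1. On $(x_c,x_1^*]$, the players take turns so as to reach the core vector $(G_3/2,G_3/2,0)$ at $x_1^*$.
2. Player 3 then experiments alone, up to the state $\hat x_2$ where $G_3-G_1=2\gamma$.
3. Players 1 and 2 then experiment, up to the state $\hat x_3$ where $y_3=2$.
4. Above $\hat x_3$, everybody experiments.

On $[x_1^*,\hat x_2]$, player 3 earns $G_1$, her single-agent payoff. If $x_c=x_1^*$, the first step is empty, and players 1 and 2 use cut-off strategies.

**Proposition 6.3 (Best simple equilibrium with three players)** *Let $N=3$ and $x_c\in[x_3^*,x_1^*]$. The pioneer profile is an MPE. At every state, it maximizes the aggregate payoff among simple MPE with stopping state $x_c$. Hence it is best among simple MPE with finitely many switches if $x_c=x_1^*$, and best among all simple MPE if $x_c=x_3^*$.*

**Proof:** See the Appendix. *Q.E.D.*

The pioneer profile lowers the cut-off for two experimenters, but it may raise the cut-off for three. The proof shows that the first effect prevails for all parameter values. For example, let $\mu=1$ and $x_c=x_1^*$. The second experimenter is added at $z=(2+\sqrt7)/6\approx0.774$, against $z=0.8$ under equal sharing. The third is added at $z\approx0.896$, against $0.871$. The aggregate payoffs at the myopic cut-off are about $1.110$ and $1.105$.

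With many players, each intensity can be given to a fresh team. Put $b_1=x_1^*$ and $f(b_1)=0$. For $j=1,2,\dots$, let $f$ solve $f'=z-\mu f/j$ from $b_j$ up to the state $b_{j+1}$ where $f=j\gamma$. The states $b_j$ do not depend on $N$. They increase to zero, since $f\le1$ at negative states.

**Proposition 6.4 (Relay)** *Let $J\geq1$ and $N\geq J(J+1)/2$, and choose disjoint teams of sizes $1,\dots,J$. There is a simple MPE with finitely many switches in which exactly the team of size $j$ experiments on $(b_j,b_{j+1}]$, for $j\le J$. At every state up to $b_{J+1}$, it maximizes the aggregate payoff among simple MPE with stopping state $x_1^*$.*

**Proof:** Under the relay, all payoffs are at most $f$, so heights on $(b_j,b_{j+1}]$ are at most $j$. The members of team $j$ free-ride below $b_j$. Their payoff at $b_j$ is therefore $f(b_j)$, and their height rises from $j-1$. Thus (6) holds, and Lemma 4.3 completes the equilibrium.

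Take any simple MPE with stopping state $x_1^*$, and suppose inductively that $w_n(b_j)\le f(b_j)$ for all $n$. While all heights are below $j$, we have $K\le j$, so $w_n'\le z-\mu w_n/j$ and $w_n\le f$. No height can therefore reach $j$ before $b_{j+1}$. It follows that $K\le j$ a.e. on $(b_j,b_{j+1})$, and the induction continues. The result follows from (3). *Q.E.D.*

This also corrects a second assertion of KRC, that their most inequitable equilibrium has the highest possible cut-offs. For $N\geq3$, that equilibrium has $x_2=b_2<e_2$, which is the lowest value possible with finite switching.

### 6.2 Both arms at once

We now admit equilibria that are not simple. Let $\mathcal M(x_c)$ be the class of all MPE in which experimentation never goes below $x_c$, meaning that $\sigma(x)\geq\min\{x,x_c\}$ for all $x$. By Lemma 4.1, $\mathcal M(x_N^*)$ contains every MPE.

**Proposition 6.5 (Uniformly best equilibria)** *Let $x_c\in[x_N^*,x_1^*]$. The class $\mathcal M(x_c)$ contains an equilibrium that maximizes the aggregate payoff over the class at all states simultaneously if and only if $N=2$.*

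**Proof:** See the Appendix. *Q.E.D.*

For $N=2$, the best equilibrium follows the intensity rule in KRC's footnote 4, started at $x_c$. For $N\geq3$, two favored players can lift the intensity above one by splitting their resources as soon as their heights sum to more than one. Their heights would rise faster, however, if they kept free-riding. The best state at which to put them to work depends on the prior.

## 7 Concluding Remarks

Our description of the payoff set is complete for simple equilibria, but it is not in closed form above the single-agent cut-off. For $N\geq4$, it reduces the search for the best simple equilibrium to a finite-dimensional program, which we have solved only in special cases such as Proposition 6.4. We have not determined the full payoff set when players may split their resources.

Our methods rely on a breakthrough being conclusive. With inconclusive news, incentives also depend on payoffs at the belief reached after a success, so equilibria cannot be built in a single pass from low states to high ones.

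## Appendix

### Proof of Lemma 4.1

Let player $n$ deviate to $\tilde k$, and put $\tilde K=K_{\neg n}+\tilde k$, with travel times $\tilde\tau$. Wherever (2) holds and $\tilde K>0$,
$$w_n'+\frac{\mu w_n}{\tilde K}-\Big(z-\mu\gamma\frac{\tilde k}{\tilde K}\Big)=\frac{\mu}{K\tilde K}\,(k_n-\tilde k)(w_n-K_{\neg n}\gamma). \tag{A.1}$$
After multiplication by $e^{-\tilde\tau(\xi,x)}$, the left-hand side is the derivative of $e^{-\tilde\tau(\xi,x)}w_n(\xi)$ minus the integrand of the deviation payoff in (1).

*(i)* Playing $S$ everywhere yields a nonnegative payoff, and the bracket in (1) is at most $(1+\mu)z$. So in any MPE,
$$0\le w_n(x)\le(1+\mu)\big(e^x-e^{\sigma(x)}\big). \tag{A.2}$$
In particular, payoffs tend to zero as the state decreases to a stopping state.

For $x>x_1^*$, playing $R$ exactly above $x_1^*$ yields at least
$$\int_{x_1^*}^xe^{-\mu(x-\xi)}\min\{z,z-\mu\gamma\}\,d\xi.$$
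This is positive and continuous in $x$, so (A.2) implies $\sigma(x)\le x_1^*$. If $\sigma(x)<\min\{x,x_N^*\}$, then (3) is negative just above $\sigma(x)$, contrary to (A.2).

Suppose that (6) fails on a set of positive measure in some $[\xi_0,x]\subset(\sigma(x),x]$. On that set, let $\tilde k=k_n/2$ where the first implication fails and $\tilde k=1$ where the second fails. Elsewhere let $\tilde k=k_n$. Then $\tilde K\geq K/2$, the payoff at $\xi_0$ is unchanged, and the right-hand side of (A.1) is negative on the set and zero off it. Integration shows that the deviation is profitable at $x$.

*(ii)* By (6), the left-hand side of (A.1) is nonnegative a.e. above $x_c$. Below $x_c$ it equals $\mu\gamma-z\geq0$. The payoff $w_n$ is continuous at $x_c$, since it is nonnegative and obeys the upper bound in (A.2). Integrate over $[\xi_0,x]$, use $w_n(\xi_0)\geq0$, and let $\xi_0$ decrease to the stopping state of the deviation. The deviation then yields at most $w_n(x)$.

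*(iii)* By (i), $\sigma$ takes a common value $x_c$ at all states above $x_1^*$, and hence at all states above $x_c$. Suppose that $\sigma(x)<x\le x_c$. Let $x'\in[x,x_c]$ be the largest state such that $K\geq1$ a.e. on $(\sigma(x),x')$. By (3), some player has $w_n(x')>0$. If she plays $R$ above $x'$, her payoff tends to $w_n(x')$ as the initial state decreases to $x'$. But $\sigma(\xi)\geq x'$ for all $\xi>x'$, so her equilibrium payoff tends to zero by (A.2). This is a contradiction. *Q.E.D.*

### Proof of Proposition 6.3

*Step 1: The profile is an equilibrium.* Players 1 and 2 have the payoff $(G_3-G_1)/2$ on $[x_1^*,\hat x_2]$, so their height reaches one at $\hat x_2$. By (7) and (8), condition (6) holds up to $\hat x_3$. It remains to show that $y_1(\hat x_3)\geq2$.

Let $\hat a=a(\hat x_2)$ and $d=y_1-y_3$. At $x_1^*$ we have $d\geq0$ and $y_3=0$. On $(x_1^*,\hat x_2)$,
$$d'=(a-\mu)d+\mu\geq\mu,\qquad y_3'=(a-\mu)(1+y_3)\le2(\hat a-\mu).$$
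Hence $y_3\le2(\hat a-\mu)d/\mu$ at $\hat x_2$. Since $y_3+d=1$ there,
$$d(\hat x_2)\geq\eta:=\frac{\mu}{2\hat a-\mu}.$$

Now let players 1 and 2 experiment, and use the balances $m_n=(1+y_n)\Gamma$ for $j=2$. The balance $m_1$ stays at $2\Gamma(\hat x_2)$, so $y_1$ reaches two when $\Gamma$ has fallen by $\Gamma(\hat x_2)/3$. Meanwhile
$$m_3'=\rho=-\frac{\mu}{2a-\mu}\,\Gamma'\le-\eta\,\Gamma'.$$
So $m_3$ gains at most $\eta\Gamma(\hat x_2)/3$, which is less than its initial deficit $d(\hat x_2)\Gamma(\hat x_2)$. Thus $y_1$ reaches two before $y_3$ does.

*Step 2: A family of upper bounds.* Take any simple MPE with stopping state $x_c$ and cut-offs $x_2,x_3$. At $x_2$, two players have payoffs of at least $\gamma$. The third therefore has at most $G_3-2\gamma$, and she has at least $G_1$ by Proposition 3.1. Hence $x_2\geq\hat x_2$. On $(x_2,x_3)$ her payoff satisfies $w'\le z-\mu w/2$, and at $x_3$ it is at least $2\gamma$.

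The ratio $G_3/\gamma$ increases strictly to infinity on $[x_1^*,0)$ and lies in $[2,3]$ at $\hat x_2$. Let $\check x$ be the state where it equals four. For $t\in[\hat x_2,\check x]$, let $f_t$ solve
$$f_t'=z-\mu f_t/2,\qquad f_t(t)=G_3(t)-2\gamma(t).$$
Let $\psi(t)\in[t,0)$ be the state where $f_t=2\gamma$. At any such state, $(f_t-2\gamma)'=3z-\mu\gamma>0$. So $\psi$ is well defined and continuously differentiable, with $\psi(\hat x_2)=\hat x_3$ and $\psi(\check x)=\check x$.

Let $W_t$ be the aggregate payoff generated by the stopping state $x_c$ and the cut-offs $t$ and $\psi(t)$. The pioneer profile yields $W_{\hat x_2}$. For $t=\min\{x_2,\check x\}$, the given equilibrium has $x_2\geq t$ and $x_3\geq\psi(t)$. So $W\le W_t$ by (3).

*Step 3: $W_t(0)$ decreases in $t$.* Put $D=e^{-\mu(\psi-t)/2}$. Differentiating (3) with respect to the two cut-offs gives
$$\frac{d}{dt}W_t(0)=-\frac\mu6\,e^{\mu\psi/3}\,\big[\,3D\,G_3(t)+W_t(\psi)\,\psi'(t)\,\big]. \tag{A.3}$$
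Implicit differentiation of $f_t(\psi)=2\gamma(\psi)$, with $G_3'=3z-\mu\gamma-\mu G_3$, gives
$$\psi'(t)=-D\,\frac{4z(t)-2\mu\gamma(t)-\mu G_3(t)/2}{3z(\psi)-\mu\gamma(\psi)}\ \geq\ -\frac43D.$$
The inequality holds because the numerator is at most $\frac43[3z(t)-\mu\gamma(t)]$, and $3z-\mu\gamma$ is positive and increasing.

On $[t,\psi]$, the function $W_t-f_t+2\gamma$ starts at $4\gamma(t)$ and decays at the exponential rate $\mu/2$. Hence $W_t(\psi)=4\gamma(t)D\le2G_3(t)$. The bracket in (A.3) is therefore at least $(3-\frac83)DG_3(t)>0$.

*Step 4: Comparison at all states.* Let $\Delta=W_{\hat x_2}-W_t$. Up to $\psi(t)$, the pioneer profile has the weakly higher intensity, so $\Delta\geq0$. On $[0,\infty)$ both intensities are three, so $\Delta\geq0$ by Step 3 and (4). Between $\psi(t)$ and zero, $W_t$ has the maximal intensity. By (4), a negative value of $\Delta$ there would persist up to zero, which is impossible. Thus $W\le W_t\le W_{\hat x_2}$ everywhere.

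The last sentence of the proposition follows from Lemma 4.2 and Proposition 6.1. *Q.E.D.*

### Proof of Proposition 6.5

*Step 1: A bound on the intensity.* Consider a segment at negative states, and let $Y$ be the sum of the two largest heights. If $K>1$, some number $i\geq2$ of players have $k_n>0$. By (6), their heights sum to at least $(i-1)K$, so $Y\geq2(i-1)K/i\geq K$. Therefore, a.e.,
$$K\le\max\{1,Y\}. \tag{A.4}$$
Moreover, if $K=Y>1$, then exactly two players use $R$, and their heights sum to $Y$.

Let $H=G_N-G_{N-2}$. Then
$$H(x)=\int_{x_c}^xe^{-\mu(x-\xi)}h(\xi)\,d\xi,\qquad h=\min\{2z,\ Nz-\mu\gamma\}.$$
As $h$ is nonnegative and increasing, so is $H$. Hence $H=\gamma$ at a unique state $x^\circ\in(x_c,0)$.

We have $x^\circ>x_{N-1}^*$. This is obvious if $x_c\geq x_{N-1}^*$. Otherwise, use $h\le z$ below $x_{N-1}^*$ and $\gamma(x_j^*)=j/(\mu+j)$ to obtain
$$H(x_{N-1}^*)\le\gamma(x_N^*)-\gamma(x_{N-1}^*)<\gamma(x_{N-1}^*).$$

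Take any profile with nonnegative payoffs that stops at or above $x_c$. As long as $K\le1$, the total payoff of a set $M$ of $i$ players satisfies
$$W_M\le G_N-G_{N-i}. \tag{A.5}$$
Up to $x_{N-i}^*$, this follows from $W_M\le W\le G_N$. Beyond that state, it follows from $W_M'\le iz-\mu W_M$, which the right-hand side of (A.5) satisfies with equality. Taking $i=2$ and using (A.4), we see that $Y$ cannot reach one before $x^\circ$. So in every equilibrium of $\mathcal M(x_c)$, we have $K\le1$ a.e. along the path below $x^\circ$, and $W\le G_N$ on $[x_c,x^\circ]$.

*Step 2: Two players.* Here $H=G_2$ and $x^\circ>x_1^*$. Use Proposition 3.1 to reach the equal split at $x^\circ$, where both heights are $1/2$. Then let each player allocate a fraction equal to the common height to $R$. This gives $w_n'=z-\mu\gamma>0$, and (6) holds with equality. When the height reaches one, let both play $R$. This is an MPE, and its aggregate payoff solves
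$$W'=2z-\mu\gamma-\mu\,\Phi(x,W),\qquad \Phi=\max\big\{W/2,\ \min\{W,\gamma\}\big\}.$$
In any MPE, $W/K\geq\Phi(x,W)$ a.e. along the path. This is clear if $K\le1$, and if $K>1$ it follows from $K\le2$ and $W\geq K\gamma$. As $\Phi$ is Lipschitz in $W$, Gronwall's inequality shows that no equilibrium in $\mathcal M(x_c)$ does better at any state.

*Step 3: Two ways to continue near $x^\circ$.* From now on, let $N\geq3$. At $x^\circ$, the quantity $G_N-G_{N-1}$ is strictly below $z/(1+\mu)$. It is also strictly below $H=\gamma$, because $x^\circ>x_{N-1}^*$. By (A.5) and $w_n'\le z$, there is thus an $\epsilon>0$ with the following property. Every profile with nonnegative payoffs that stops at $x_c$ and has $K\le1$ below $x^\circ$ satisfies (8) and $y_n<1$ for all $n$ up to $x^\circ+\epsilon<0$.

On $(x^\circ,x^\circ+\epsilon)$, such a segment can be continued in two ways.

- *Solo:* a player with a positive payoff experiments alone for a short interval.
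- *Duo:* two players, say 1 and 2, with $y_1+y_2>1$ choose $k_1=y_2$ and $k_2=y_1$, and the others play $S$.

In a duo, both active players are indifferent, and their payoffs solve $w_n'=z-\mu\gamma$. As long as $K=y_1+y_2>1$, their heights lie in $(0,1)$ and the others have $y_n<1<K$, so (6) holds. After either continuation, Lemma 4.3 yields an MPE in $\mathcal M(x_c)$.

*Step 4: What a uniformly best equilibrium must do.* Suppose there is one. It has $W\geq E\geq G_N>0$ on $(x_c,0)$, so by Lemma 4.1 it is a segment on $(x_c,\infty)$. By Step 1, $W(x^\circ)=G_N(x^\circ)$ and $Y(x^\circ)\le1$.

Equality must hold in (A.4) a.e. on $(x^\circ,x^\circ+\epsilon)$. Otherwise, take a state where it fails and where $W'=Nz-\mu\gamma-\mu W/K$. Switch there to a duo of the two highest players if $Y>1$, and to a solo if not. This raises the right derivative of $W$, and so gives an MPE that is better at slightly higher states.

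The function $Y$ is a maximum of finitely many Lipschitz functions on this interval. Its derivative therefore agrees a.e. with that of the sum of the heights of any maximizing pair. Where $Y>1$, Step 1 shows that such a pair does all the experimenting. Hence $Y'=a(2+Y)-2\mu$ a.e. on that set. With $\kappa_2=3a(x^\circ)-2\mu$, it follows that, as $\delta\downarrow0$,
$$\int_{x^\circ}^{x^\circ+\delta}(K-1)\,d\xi\le\tfrac12\kappa_2^+\delta^2+o(\delta^2). \tag{A.6}$$

*Step 5: A better equilibrium at $x^\circ+\delta$.* Let $\kappa_1=(H/\gamma)'(x^\circ)$, which is positive. With $a$ evaluated at $x^\circ$,
$$\kappa_1=\min\{2a,Na-\mu\}+a-\mu,\qquad \kappa_1-\kappa_2=\min\{\mu,(N-2)a\}>0.$$
Put $\ell=\kappa_1/(2\kappa_1-\kappa_2)\in(0,1)$.

Use Proposition 3.1 to keep $K=1$ up to $x^\circ+(1-\ell)\delta$, arriving at a vertex of the core with $w_1+w_2=H$. For small $\delta$ this is a segment, by Step 3. Then let players 1 and 2 form a duo. At distance $t\le\ell\delta$ from its start,
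$$K-1=\kappa_1(1-\ell)\delta+\kappa_2t+o(\delta).$$
The leading term runs linearly from $\kappa_1(1-\ell)\delta$ to $\kappa_1\ell\delta$. So the duo can be maintained up to $x^\circ+\delta$, and
$$\int_{x^\circ}^{x^\circ+\delta}(K-1)\,d\xi=\tfrac12\kappa_1\ell\,\delta^2+o(\delta^2). \tag{A.7}$$
We have $\kappa_1\ell>\kappa_2^+$, because $\kappa_1\ell>0$ and $\kappa_1\ell-\kappa_2=(\kappa_1-\kappa_2)^2/(2\kappa_1-\kappa_2)>0$.

Both this equilibrium and that of Step 4 have $W(x^\circ)=G_N(x^\circ)$ and $0\le K-1=O(\delta)$ a.e. on $(x^\circ,x^\circ+\delta)$. For both, (4) gives
$$W(x^\circ+\delta)=G_N(x^\circ+\delta)+\mu G_N(x^\circ)\int_{x^\circ}^{x^\circ+\delta}(K-1)\,d\xi+o(\delta^2).$$
By (A.6) and (A.7), the new equilibrium is strictly better at $x^\circ+\delta$ for small $\delta$. This contradicts the supposition in Step 4. *Q.E.D.*
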